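# Sharp Rates for Elliptic Regularization of Noncoercive Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parameter identification in a positive semidefinite variational problem whose solution set may be empty or unbounded and may jump with the parameter. Clason, Khan, Sama, and Tammer proved that elliptic regularization approximates the output least-squares problem when the solution sets are nonempty and uniformly bounded. We extend their theorem to unbounded and empty solution sets and to indirect observations, and we determine the rate of convergence. Suppose that the operators have closed range, that the admissible set is the convex hull of finitely many uniformly semicoercive families, and that a chain of kernels has at most $k\ge2$ strict inclusions. Then the optimal values converge at the rate $\epsilon^{2/k}$, without a source condition, a growth condition, or attainability of the data. With noise of size $\nu$ in the model, the rate is $\nu^{2/(k+1)}$. Both exponents are optimal for every $k\ge 2$. As a consequence, the admissible set need not be compact. We also derive adjoint optimality conditions for the unregularized problem.

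**Mathematics Subject Classification.** 35R30, 49N45, 65J20, 90C31

## 1 Introduction

Insulated boundaries, floating bodies, and failing contacts all lead to variational problems that are not coercive. The simplest example is the Neumann problem
$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad a\,\partial_nu=g\ \text{ on }\partial\Omega,$$
whose solution is determined only up to a constant. If several bodies exchange heat through unknown contact conductances, then a new free constant appears whenever a cluster of bodies becomes detached. The kernel of the problem then depends on the parameter to be identified.

We first recall the abstract framework, which goes back to Gockenbach and Khan [8] in the coercive case. Let $A$ be a nonempty, closed, bounded, convex subset of a Banach space $B$, and let $V$ and $Z$ be real Hilbert spaces. Let $T:B\times V\times V\to\mathbb R$ be a bounded trilinear form, symmetric in its last two arguments, with $T(a,v,v)\ge0$ for $a\in A$. Given $m\in V^*$, denote by $\mathcal U(a)$ the set of solutions of
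$$T(a,u,v)=m(v)\quad\text{for every }v\in V.\tag{1.1}$$
For a bounded linear observation operator $Q:V\to Z$ and data $z\in Z$, the output least-squares (OLS) problem is
$$J^*:=\inf\{J(u):a\in A,\ u\in\mathcal U(a)\},\qquad J(u):=\tfrac12\|Qu-z\|_Z^2.\tag{1.2}$$

Elliptic regularization replaces (1.1) by the uniquely solvable problem
$$T_n(a,u,v)+\epsilon_nS(u,v)=m_n(v)+\epsilon_n\ell_n(v)\quad\text{for every }v\in V.\tag{1.3}$$
Here $S$ is a bilinear form, and $T_n,m_n,\ell_n,z_n$ are noisy versions of $T$, $m$, a functional $\ell$, and $z$. With $u_n(a)$ the solution of (1.3) and $R$ a regularizer, one solves
$$\min_{a\in A}F_n(a):=J_n(u_n(a))+\kappa_nR(a),\qquad J_n(u):=\tfrac12\|Qu-z_n\|_Z^2.\tag{1.4}$$

The following result of Clason, Khan, Sama, and Tammer is our starting point. Convergence of parameters refers to a Banach space $L\supset B$; the accompanying continuity assumptions are given in Section 3.

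**Theorem 1.1** ([3, Theorem 3.5]). *Let $Q$ be an embedding, let $S$ be coercive, and let $A$ be bounded in a space compactly embedded in $L$. Let $\epsilon_n,\kappa_n\to0$, and let all noise levels be $o(\epsilon_n)$. Assume that the sets $\mathcal U(a)$ are nonempty and that their union is bounded. Assume also that they are singletons, or that $Z=V$, $S=\langle\cdot,\cdot\rangle_V$, and $\ell_n=\langle z_n,\cdot\rangle_V$. Then (1.2) and (1.4) are solvable, and a subsequence of solutions of (1.4) converges to a solution of (1.2).*

Since $\mathcal U(a)$ is an affine subspace, it is nonempty and bounded only if it is a singleton. Theorem 1.1 therefore does not cover the Neumann problem in $H^1(\Omega)$. It also gives no rate. Optimality conditions are obtained in [3] for (1.4), while those for (1.2) are left conditional on a bound for the adjoint states.

The approach was extended to variational inequalities in [10], and existence results for set-valued solution maps are given in [12]. All-at-once regularization [9] avoids the solution map by treating the state as a further unknown.

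Problem (1.2) is also a bilevel problem. For $S=\langle Q\cdot,Q\cdot\rangle_Z$, equation (1.3) is the classical device of adding a small multiple of the upper objective to the lower one, see [4]. Approximation estimates for related penalty methods are known under a lower-level error bound that is uniform in the parameter [11, 13], and under a Hölder error bound when there is no parameter [2]. The uniform error bound fails for (1.1) as soon as the kernel changes. Changing kernels are familiar in topology optimization, where convergence of approximations has been studied, for example, in [5]. We know of no earlier sharp rate in this situation.

Our contributions are the following.

(i) We prove a convergence theorem that contains Theorem 1.1 and allows unbounded solution sets, parameters without a solution, and $L^2$ or boundary data (Theorem 3.2).

(ii) Our main result, Theorem 3.6, gives the rate
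$$\epsilon_n^{2/k}+\Big(\frac{\tau_n+\nu_n}{\epsilon_n}\Big)^2+\delta_n,$$
where $\tau_n,\nu_n,\delta_n$ are the noise levels in $T,m,z$, and $k\ge2$ bounds the length of a chain of kernels. It applies to both models above and to every finite-dimensional problem on a polytope. It also removes the compactness of $A$ and yields convergence to $R$-minimizing solutions. Theorem 5.1 shows that the rate is sharp.

(iii) We prove optimality conditions for (1.2) without a bound on the regularized adjoint states (Theorem 4.1).

Section 2 studies the solution map near a change of kernel. Section 3 proves convergence and rates. Section 4 treats the adjoint conditions, and Section 5 proves sharpness. We close with some remarks.

## 2 Kernels and Scales of a Noncoercive Variational Problem

We identify $V^*$ with $V$ and bounded bilinear forms with operators. Thus $T(a,u,v)=\langle K(a)u,v\rangle$, and (1.1) reads $K(a)u=m$. We write $N(a):=\ker K(a)$.

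We use two elementary facts about nonnegative self-adjoint operators. The kernel of a sum is the intersection of the kernels. Moreover, $K$ has closed range if and only if $\langle Kv,v\rangle\ge c\operatorname{dist}(v,\ker K)^2$ for some $c>0$, and then its Moore–Penrose inverse satisfies $\|K^+\|\le1/c$.

The positive constants $c,C$ may depend on the exact problem and on stated a priori bounds. They do not depend on the particular parameter, state, or regularization level.

**Definition 2.1.** Condition **(P)** holds if every $K(a)$, $a\in A$, has closed range and
$$A=\operatorname{conv}(A_1\cup\dots\cup A_r),$$
where the $A_i$ are nonempty convex sets for which there are closed subspaces $W_i\subset V$ and $\gamma>0$ with
$$N(a)=W_i,\qquad T(a,v,v)\ge\gamma\operatorname{dist}(v,W_i)^2\qquad(a\in A_i,\ v\in V).$$
The *depth* is the largest number of strict inclusions in a chain of kernels $N(a)$, $a\in A$.

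Under (P), every kernel is an intersection of some of the $W_i$. Hence there are finitely many kernels, and the depth is less than $r$.

**Example 2.2.** (i) The Neumann problem on a bounded connected Lipschitz domain, with $A=\{a\in BV(\Omega):0<c_1\le a\le c_2\}$, satisfies (P) with $r=1$ and depth $0$.

(ii) If $A$ is a polytope and the ranges are closed, then (P) holds with the vertices as the sets $A_i$. The kernels may have infinite dimension.

(iii) Let $\Omega_0,\dots,\Omega_k$ be disjoint bounded connected Lipschitz domains. Suppose that their interfaces $\Gamma_{ij}$ of positive measure form the edges of a connected graph. On $V=\prod_iH^1(\Omega_i)$ consider
$$T(a,u,u)=\sum_i\int_{\Omega_i}a_0|\nabla u_i|^2+\sum_{i<j}a_{ij}\int_{\Gamma_{ij}}(u_i-u_j)^2,$$
with a conductivity $a_0$ as in (i) and conductances $a_{ij}\in[0,1]$. Each $K(a)$ is a compact perturbation of a coercive operator. Its kernel consists of the functions that are constant on each cluster of bodies joined by positive conductances. Fixing each conductance at $0$ or $1$ gives the sets in (P). The depth is $k$.

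For the rest of this section we assume (P).

**Lemma 2.3.** (i) *Let $a=\sum_i\lambda_ie_i$ be a convex combination of elements of distinct sets among $A_1,\dots,A_r$. For every nonempty set $I$ of its indices,*
$$T(a,v,v)\ge c\,\big(\min_{i\in I}\lambda_i\big)\operatorname{dist}\Big(v,\bigcap_{i\in I}N(e_i)\Big)^2.\tag{2.1}$$

(ii) *There is $\zeta_0>0$ with the following property. If $a\in A$, $u\in V$, and $\zeta:=K(a)u-m$ has norm less than $\zeta_0$, then $m\perp N(a)$ and $u-K(a)^+\zeta\in\mathcal U(a)$.*

*Proof.* Fix $\hat e_i\in A_i$. For each of the finitely many nonempty sets $I\subset\{1,\dots,r\}$, the operator $\sum_{i\in I}K(\hat e_i)$ has closed range. Therefore
$$\operatorname{dist}\Big(v,\bigcap_{i\in I}W_i\Big)^2\le C\sum_{i\in I}T(\hat e_i,v,v)\le C\sum_{i\in I}\operatorname{dist}(v,W_i)^2.$$
Together with the lower bound in (P), this proves (i).

In (ii), the projection of $m$ onto $N(a)$ has norm at most $\|\zeta\|$. This norm takes finitely many values as $a$ varies. Choose $\zeta_0$ below all the positive ones. ∎

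Every $a\in A$ has a representation
$$a=\sum_{i=0}^d\lambda_ie_i,\qquad\lambda_0\ge\dots\ge\lambda_d>0,\qquad\sum_i\lambda_i=1,$$
with the $e_i$ taken from distinct sets among $A_1,\dots,A_r$. In particular, $\lambda_0\ge1/r$. Fix such a representation.

Let $i_1<\dots<i_q$ be the indices $i\ge1$ at which $N(e_0)\cap\dots\cap N(e_i)$ decreases strictly. Then $q$ is at most the depth. Put $i_0=0$ and $i_{q+1}=d+1$. The *scales* of $a$ are $t_j:=\lambda_{i_j}$ for $1\le j\le q$, and we set $t_0:=1$ and $t_j:=0$ for $j>q$. Let $P_j$ be the orthogonal projection onto
$$N_j:=\bigcap_{i<i_j}N(e_i),\qquad V=N_0\supset N_1\supset\dots\supset N_{q+1}=N(a).$$
Note that $N_{j+1}=N_j\cap N(e_{i_j})$.

For $0\le j\le q$, define the *truncation*
$$a^j:=a-\sum_{i\ge i_{j+1}}\lambda_i(e_i-e_0)\in A.$$
With the inherited representation, $a^j$ has the scales $t_1,\dots,t_j$ and the subspaces $N_0,\dots,N_{j+1}$. Moreover,
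$$N(a^j)=N_{j+1},\qquad\|a-a^j\|_B\le Ct_{j+1}.\tag{2.2}$$

Ordering weights in this way is the idea of layered least squares [16]. The last bound of the next lemma is a Hilbert space form of the bound on weighted pseudoinverses due to Dikin, Stewart [14], and Todd [15]; see [6] for semidefinite weights.

**Lemma 2.4.** *For $y\perp N(a)$,*
$$\|K(a)^+y\|\le C\sum_{j=0}^q\frac{\|P_jy\|}{t_j},\qquad\langle K(a)^+y,y\rangle\le C\sum_{j=0}^q\frac{\|P_jy\|^2}{t_j}.\tag{2.3}$$
*In particular, $\|K(a)^+\|\le C/t_q$ and $\|K(a)^+K(e_i)\|\le C/\lambda_i$.*

*Proof.* Write $|v|_a:=T(a,v,v)^{1/2}$ and $v_j:=(P_j-P_{j+1})v$. By (2.1), $\|v_j\|\le Ct_j^{-1/2}|v|_a$ for every $v\in V$. Applying this to $P_jv$ gives
$$|\langle y,P_jv\rangle|\le C\,|P_jv|_a\sum_{l=j}^qt_l^{-1/2}\|P_ly\|.\tag{2.4}$$
Now let $v=K(a)^+y$. Since $|v|_a^2=\langle y,v\rangle$, the case $j=0$ proves the second estimate in (2.3).

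For the first estimate, we may assume by scaling that $\|P_ly\|\le t_l$ for all $l$. The operator $H_j:=\sum_{i\ge i_j}\lambda_iK(e_i)$ satisfies $0\le H_j\le K(a)$, $\|H_j\|\le Ct_j$, and $K(a)P_j=H_jP_j$. By (2.4) and the Cauchy–Schwarz inequality for $H_j$,
$$|P_jv|_a^2=\langle y,P_jv\rangle-\langle v-P_jv,H_jP_jv\rangle\le Ct_j^{1/2}\big(1+\|v-P_jv\|\big)|P_jv|_a.$$
Hence $\|v_j\|\le C(1+\sum_{l<j}\|v_l\|)$. Induction on $j$ bounds $v=\sum_{j=0}^qv_j$.

Finally, $P_jK(e_i)=0$ if $i<i_j$, and $\lambda_i\le t_j$ otherwise. The remaining assertions thus follow from (2.3). ∎

## 3 Approximating the Output Least-Squares Problem

We assume that $S$ is bounded, symmetric, and nonnegative, and that for some $\alpha>0$,
$$T(a,v,v)+S(v,v)\ge\alpha\|v\|^2\qquad(a\in A,\ v\in V).\tag{3.1}$$
The symmetric forms $T_n$, with operators $K_n$, and the other noisy data satisfy
$$\|K_n(a)-K(a)\|\le\tau_n\|a\|_B,\quad\|m_n-m\|\le\nu_n,\quad\max\{\|z_n-z\|_Z,\|\ell_n-\ell\|\}\le\delta_n.$$
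The positive parameters $\epsilon_n,\kappa_n$ tend to zero, and so does
$$\sigma_n:=\frac{\tau_n+\nu_n}{\epsilon_n}+\delta_n.$$
In contrast to [3], we do not require $\delta_n/\epsilon_n\to0$.

The space $B$ is continuously embedded in a Banach space $L$, and the sublevel sets of $R:A\to[0,\infty)$ are compact in $L$. If $a_i,a\in A$ and $a_i\to a$ in $L$, we require $K(a_i)v\to K(a)v$ for every $v\in V$. These properties follow from the framework of [3]. We require the same continuity of each $K_n$, as is implicit in the existence argument there. The model case is $B=L^\infty$, $L=L^1$, with $R$ the total variation.

After discarding finitely many $n$, we have $\epsilon_n\le1$, and $K_n(a)+\epsilon_nS$ is coercive with constant $\alpha\epsilon_n/2$. Thus $u=u_n(a)$ is well defined and satisfies
$$K(a)u+\epsilon_n(Su-\ell)=m+\xi,\qquad\|\xi\|\le C\epsilon_n\sigma_n(1+\|u\|).\tag{3.2}$$
If $a_i\to a$ in $L$ and $v_i\rightharpoonup v$, then $K(a_i)v_i\rightharpoonup K(a)v$, and likewise for $K_n$. Hence $a\mapsto u_n(a)$ is sequentially continuous from $L$ to the weak topology of $V$. By the direct method, (1.4) has a solution $a_n$. We write $u_n:=u_n(a_n)$.

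### 3.1 Convergence for unbounded solution sets

We use the following compatibility condition, Gårding inequality, and boundedness condition.

- **(C)** $S(u,v)=\langle Qu,Qv\rangle_Z$ and $\ell(v)=\langle z,Qv\rangle_Z$ for all $a\in A$, $v\in N(a)$, and $u\in V$.
- **(G)** $T(a,v,v)+\|Qv\|_Z^2\ge c\|v\|^2$ for all $a\in A$ and $v\in V$.
- **(B)** Every $\mathcal U(a)$ is nonempty, and $\sup_{a\in A}\operatorname{dist}(0,\mathcal U(a))<\infty$.

Since $\nabla J(u)=Q^*(Qu-z)$, condition (C) says that $Su-\ell-\nabla J(u)$ is orthogonal to every kernel. The hypotheses of Theorem 1.1 imply (C) and (B).

Condition (G) is automatic for $Z=V$, $Q=I$. It also holds in Example 2.2(i) and (iii) with $L^2$ data, and in (i) with boundary data. Whenever (G) holds, the choice $S=Q^*Q$, $\ell=Q^*z$ satisfies (3.1) and (C).

**Lemma 3.1.** (i) *Assume (C), and let $w\in\mathcal U(a)$. Then $J$ has a unique minimizer $w(a)$ on $\mathcal U(a)$, and*
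$$\nabla J(w(a))\perp N(a),\qquad\|w(a)\|+\|u_n(a)\|\le C(1+\|w\|),\qquad u_n(a)\to w(a).$$

(ii) *Assume (G). Then $\|u\|\le C(1+\|Qu\|_Z)$ whenever $u\in\mathcal U(a)$, or $u=u_n(a)$ with $n$ large. Moreover, for $a\in A$, $u,w\in V$, and $0<\epsilon\le1$,*
$$J(u)\le J(w)+C\epsilon^{-2}\|K(a)(u-w)+\epsilon\nabla J(u)\|^2.\tag{3.3}$$

*Proof.* By (C) and (3.1),
$$\|Qv\|_Z^2\ge\alpha\|v\|^2\qquad(v\in N(a)).\tag{3.4}$$
This gives existence and uniqueness of $w(a)$, and $\sqrt\alpha\|w(a)-w\|\le2\|Qw-z\|_Z$. The orthogonality is the first-order condition on $w+N(a)$.

The vector $(K_n(a)+\epsilon_nS)(u_n(a)-w)$ has norm at most $C\epsilon_n(1+\|w\|)$, which bounds $u_n(a)$. For $v_n:=u_n(a)-w(a)$, equation (3.2) now yields $K(a)v_n\to0$ and
$$\alpha\|v_n\|^2\le o(1)-\langle Sw(a)-\ell,v_n\rangle.$$
Every weak cluster point of $v_n$ lies in $N(a)$, and $Sw(a)-\ell\perp N(a)$ by (C). Hence $v_n\to0$.

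For (ii), test (1.1) or (3.2) with $u$. By (G),
$$c\|u\|^2\le C\|u\|+C\epsilon_n\|u\|^2+\|Qu\|_Z^2,$$
which gives the first bound. Finally, let $v=u-w$ and $\xi=K(a)v+\epsilon\nabla J(u)$. Then
$$J(u)-J(w)=\epsilon^{-1}\langle\xi,v\rangle-\epsilon^{-1}T(a,v,v)-\tfrac12\|Qv\|_Z^2\le\epsilon^{-1}\|\xi\|\|v\|-c\|v\|^2,$$
and (3.3) follows. ∎

**Theorem 3.2.** *Let $A$ be compact in $L$, and let (1.1) be solvable for at least one $a\in A$. Assume (C), and either (G) or (B). Then (1.2) has a solution and $F_n(a_n)\to J^*$. Every subsequence has a further subsequence along which*
$$a_n\to\bar a\ \text{ in }L,\qquad u_n\rightharpoonup\bar u\ \text{ in }V,\qquad Qu_n\to Q\bar u\ \text{ in }Z,$$
*where $(\bar a,\bar u)$ solves (1.2). Under (G), $u_n\to\bar u$ strongly in $V$.*

*Proof.* By Lemma 3.1(i), $F_n(a_n)\le F_n(a)\to J(w(a))$ whenever $\mathcal U(a)\ne\emptyset$. Thus $\limsup F_n(a_n)\le J^*$. The states $u_n$ are bounded, by Lemma 3.1(i) under (B) and by Lemma 3.1(ii) under (G). Then (3.2) gives $K(a_n)u_n\to m$.

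Pass to a subsequence with $a_n\to\bar a$ and $u_n\rightharpoonup\bar u$. We obtain $\bar u\in\mathcal U(\bar a)$ and
$$J^*\le J(\bar u)\le\liminf J(u_n)\le\limsup J(u_n)\le\limsup F_n(a_n)\le J^*.$$
Thus $(\bar a,\bar u)$ is optimal and the values converge. Since $\|Qu_n-z\|_Z\to\|Q\bar u-z\|_Z$, the observations converge strongly. Finally,
$$K(a_n)(u_n-\bar u)=(K(a_n)u_n-m)+(K(\bar a)-K(a_n))\bar u\to0,$$
so (G) implies $u_n\to\bar u$. ∎

### 3.2 The misfit of approximate states

A rate cannot in general be obtained by estimating $u_n(a)-w(a)$ uniformly in $a$, because $w(a)$ can be discontinuous. We instead compare an approximate state with an exact state for a nearby parameter.

For the rest of Section 3, assume (C) and (P), and let (1.1) be solvable for some $a\in A$. Then (G) holds. Indeed, $T(a,v,v)\ge c\|v-P_1v\|^2$ by (2.1), while (3.4) gives $\|P_1v\|\le C(\|Qv\|_Z+\|v-P_1v\|)$.

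Write $E(u):=J(u)-J^*$. This quantity is nonnegative on exact states. If $w\in\mathcal U(b)$ and $P$ projects onto $N(b)$, then $w-sP\nabla J(w)\in\mathcal U(b)$. Taking $s=(1+\|Q\|^2)^{-1}$ gives
$$\|P\nabla J(w)\|^2\le CE(w).\tag{3.5}$$

The next lemma is the key step. Deleting the weights below a gap of relative size $\rho$ moves the state by $O(\rho)$, but the resulting error in the misfit is of second order. The reason is that these weights could also have been increased, and $E$ stays nonnegative in that direction. The choice of step length at the end of the proof is the one in Glaeser's inequality for nonnegative functions [7].

**Lemma 3.3.** *For every $M$ there are $\rho_0,C>0$ with the following property. Let $a\in A$ have scales $t_1,\dots,t_q$, let $1\le j\le q$, and suppose that*
$$\rho:=\frac{t_j}{t_{j-1}}\le\rho_0,\qquad\|u\|\le M,\qquad\eta:=\frac{\|K(a)u-m\|}{t_q}\le M.$$
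*Then there is $w\in\mathcal U(a^{j-1})$ with*
$$\|u-w\|\le C\rho,\qquad E(w)\le2E(u)+C\rho(\rho+\eta).$$

*Proof.* Put $b:=a^{j-1}$, $h:=(a-b)/\rho$, $H:=K(h)$, and $\zeta:=K(a)u-m$. By (2.2) and Lemma 2.4,
$$\|H\|\le Ct_{j-1},\qquad\|\zeta\|/\rho\le\eta t_{j-1},\qquad\|K(b)^+\|\le C/t_{j-1}.\tag{3.6}$$
The residual $K(b)u-m=\zeta-\rho Hu$ has norm at most $C\rho$. For small $\rho_0$, Lemma 2.3(ii) gives $m\perp N(b)$ and
$$w:=u-\rho v\in\mathcal U(b),\qquad v:=K(b)^+(\zeta/\rho-Hu).$$
Here $K(b)v=\zeta/\rho-Hu$ and $\|v\|\le C$. Set $X:=E(w)$ and $g:=\nabla J(w)$; both are bounded.

Let $s_0:=1/(2r^2)$, and assume $\rho_0\le s_0$. For $\rho\le s\le s_0$, write $a_s:=b+sh=\sum_i\mu_ie_i$. The weights satisfy
$$\mu_0\ge\frac1{2r},\qquad\mu_i=\lambda_i\quad(1\le i<i_j),\qquad\mu_i=\frac{s\lambda_i}{\rho}\le s\quad(i\ge i_j).$$
Thus $a_s\in A$ and $N(a_s)=N(a)=\bigcap_{l=0}^qN(e_{i_l})$.

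Since $st_q/\rho\le t_{j-1}$, all the weights $\mu_{i_0},\dots,\mu_{i_q}$ are at least $c\,st_q/\rho$. Also, $sH=\sum_{i\ge i_j}\mu_i(K(e_i)-K(e_0))$. Applying (2.1) and the last bound of Lemma 2.4 to $a_s$, with its weights reordered, we find
$$\|K(a_s)^+\|\le\frac{C\rho}{st_q},\qquad\|K(a_s)^+sH\|\le C.\tag{3.7}$$

A direct calculation gives
$$y:=K(a_s)(w+sv)-m=\frac s\rho\,\zeta+s(s-\rho)Hv.$$
We have $y\perp N(a_s)$, because $m\perp N(b)\supset N(a_s)$. With $x:=K(a_s)^+y$, it follows that $w+sv-x\in\mathcal U(a_s)$. By (3.7), $\|x\|\le C(\eta+s)$.

Furthermore, $K(b)x=y-sHx$, so (3.6) yields $\operatorname{dist}(x,N(b))\le Cs(\eta+s)$. Splitting $x$ along $N(b)$ and using (3.5), we obtain
$$|\langle g,x\rangle|\le C(\sqrt X+s)(\eta+s).$$
Consequently,
$$0\le E(w+sv-x)\le s\langle g,v\rangle+C(X+\eta^2+s^2).$$

Choose $s:=\min\{s_0,\rho+\eta+\sqrt X\}$. Since $\eta$ and $X$ are bounded, $s$ is comparable to $\rho+\eta+\sqrt X$. Hence $\langle g,v\rangle\ge-C(\rho+\eta+\sqrt X)$. By convexity of $J$ and Young's inequality,
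$$E(u)\ge X+\rho\langle g,v\rangle\ge\tfrac12X-C\rho(\rho+\eta).\qquad∎$$

**Lemma 3.4.** *If $w\in\mathcal U(a)$ and $\|w\|\le M$, then*
$$\|P_j\nabla J(w)\|\le C\big(t_j^{1/j}+E(w)^{1/2}\big)\qquad(1\le j\le q).$$

*Proof.* The ratios $t_l/t_{l-1}$, $1\le l\le j$, have product $t_j$. One of them, say $\rho=t_l/t_{l-1}$, is therefore at most $t_j^{1/j}$. If $\rho>\rho_0$, the claim follows from the boundedness of $\nabla J(w)$.

Otherwise, Lemma 3.3 with $\eta=0$ gives $w'\in\mathcal U(a^{l-1})$ with $\|w-w'\|\le C\rho$ and $E(w')\le2E(w)+C\rho^2$. Since $N_j\subset N_l=N(a^{l-1})$, inequality (3.5) yields
$$\|P_j\nabla J(w)\|\le\|P_l\nabla J(w')\|+C\rho\le C\big(E(w)^{1/2}+\rho\big).\qquad∎$$

**Proposition 3.5.** *Let the depth be at most $k$, where $k\ge2$. For every $M$ there are $c_0,\theta_0\in(0,1]$ and $c,C>0$ with the following property. Suppose that $a\in A$, $\|u\|\le M$, and*
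$$0<\theta\le\theta_0,\qquad0\le\epsilon\le c_0\theta^k,\qquad\|K(a)u+\epsilon\nabla J(u)-m\|\le\theta^{k+1}.$$
*Then there are $b\in A$ and $w\in\mathcal U(b)$ with*
$$E(u)\ge c\big(\|a-b\|_B^2+\|u-w\|^2+E(w)\big)-C\theta^2.\tag{3.8}$$

*Proof.* Let $j\ge0$ be the largest index with $t_j\ge\theta^j$. Then $j\le k$. In each case below $\|a-b\|_B\le C\theta$, so this term can be absorbed in $C\theta^2$.

*Case $j=0$.* Here $t_1<\theta$, $t_2<\theta^2$, and $\|K(a)u-m\|\le C\theta^2$. Take $b:=a^0$.

If $t_1\le\theta^2$, then $\|K(b)u-m\|\le C\theta^2$ and $\|K(b)^+\|\le C$. For small $\theta_0$, Lemma 2.3(ii) gives $w\in\mathcal U(b)$ with $\|u-w\|\le C\theta^2$, and (3.8) follows.

If $\theta^2<t_1<\theta$, apply Lemma 3.3 to $a^1$ and $u$. We have $\rho=t_1$ and $\eta\le C\theta^2/t_1\le C$. We obtain $w\in\mathcal U(b)$ with $\|u-w\|\le C\theta$ and $E(w)\le2E(u)+C\theta^2$, which again gives (3.8).

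*Case $j\ge1$.* Take $b:=a^j$. Since $t_{j+1}<\theta^{j+1}$, (2.2) gives
$$\zeta:=K(b)u-m=\xi-\epsilon\nabla J(u),\qquad\|\xi\|\le C\theta^{j+1}.$$
In particular, $\|\zeta\|\le C\min\{\theta^j,\theta^2\}$, while $\|K(b)^+\|\le C\theta^{-j}$. By Lemma 2.3(ii), $\mathcal U(b)$ contains an element of norm at most $C$. By Lemma 3.1(i), $w:=w(b)$ is bounded as well.

Put $X:=E(w)$ and $g:=\nabla J(w)\perp N(b)$, and let $p:=K(b)^+g$. For $1\le l\le j$ we have $\theta^k\le\theta^j\le t_l\le1$, and hence
$$t_l^{1/l-1}\le t_l^{1/j-1}\le\theta^{1-j},\qquad t_l^{2/l-1}\le t_l^{2/k-1}\le\theta^{2-k}.$$
Inserting Lemma 3.4 into (2.3) therefore gives
$$\|p\|\le C\theta^{-j}(\theta+\sqrt X),\qquad\langle p,g\rangle\le C\theta^{-k}(\theta^2+X).\tag{3.9}$$

Let $Y:=\|Q(u-w)\|_Z$. We have $\langle g,u-w\rangle=\langle p,\zeta\rangle$ and $\nabla J(u)=g+Q^*Q(u-w)$. Thus, by (3.9),
$$\begin{aligned}
E(u)&=X+\tfrac12Y^2+\langle p,\xi\rangle-\epsilon\langle p,g\rangle-\epsilon\langle Qp,Q(u-w)\rangle_Z\\
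&\ge X+\tfrac12Y^2-C\theta(\theta+\sqrt X)-Cc_0(\theta^2+X)-Cc_0(\theta+\sqrt X)Y.
\end{aligned}$$
The constants do not depend on $c_0\le1$. For small $c_0$, Young's inequality gives
$$E(u)\ge\tfrac12X+\tfrac14Y^2-C\theta^2.$$
Finally, (G) implies $c\|u-w\|^2\le\langle\zeta,u-w\rangle+Y^2$. Hence $\|u-w\|^2\le C(\theta^4+Y^2)$, and (3.8) follows. ∎

### 3.3 Convergence rates

We can now prove the main result.

**Theorem 3.6.** *Assume (C) and (P), with depth at most $k$, where $k\ge2$. Let (1.1) be solvable for at least one $a\in A$, and set*
$$\omega_n:=\epsilon_n^{2/k}+\Big(\frac{\tau_n+\nu_n}{\epsilon_n}\Big)^2+\delta_n.$$

(i) *For all large $n$,*
$$\Big|\inf_{a\in A}J_n(u_n(a))-J^*\Big|\le C\omega_n.$$

*Suppose in addition that (1.2) has a solution, as is the case when $A$ is compact in $L$.*

(ii) *For all large $n$ there are $b_n\in A$ and $w_n\in\mathcal U(b_n)$ with*
$$\|a_n-b_n\|_B^2+\|u_n-w_n\|_V^2+\big(J(w_n)-J^*\big)\le C(\omega_n+\kappa_n).$$

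(iii) *If $\omega_n=O(\kappa_n)$, all conclusions of Theorem 3.2, including strong convergence of the states, hold without compactness of $A$. If $\omega_n=o(\kappa_n)$, every cluster point of $(a_n)$ minimizes $R$ among the optimal parameters of (1.2), and $R(a_n)$ converges to this minimum.*

*Proof.* We first reduce (3.2) to the form required in Proposition 3.5. Suppose that $u=u_n(a)$ satisfies $\|u\|\le M$. By (C), the bounded vector $y:=Su-\ell-\nabla J(u)$ is orthogonal to $N_1,\dots,N_{q+1}$, since each of these spaces is a kernel. Hence $\|K(a)^+y\|\le C$ by (2.3). For $\tilde u:=u+\epsilon_nK(a)^+y$, equation (3.2) gives
$$\|\tilde u-u\|\le C\epsilon_n,\qquad\|K(a)\tilde u+\epsilon_n\nabla J(\tilde u)-m\|\le C_1\epsilon_n(\sigma_n+\epsilon_n).\tag{3.10}$$
Also, $|J(\tilde u)-J_n(u)|\le C(\epsilon_n+\delta_n)\le C\omega_n$.

For the upper bound, let $w\in\mathcal U(a)$ with $E(w)\le1$. Lemma 3.1 bounds $w$ and $u_n(a)$ uniformly. Applying (3.3) to $\tilde u$ and $w$ gives
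$$J_n(u_n(a))\le J(w)+C\omega_n.\tag{3.11}$$

For the lower bound, let $a\in A$ satisfy $J_n(u_n(a))\le J^*+1$. Then $u_n(a)$ is uniformly bounded by Lemma 3.1(ii). Put
$$\theta:=(\epsilon_n/c_0)^{1/k}+C_1(\sigma_n+\epsilon_n).$$
We have $\theta^2\le C\omega_n$ and $\epsilon_n\le c_0\theta^k$, and the residual in (3.10) is at most $\theta^{k+1}$. For large $n$, Proposition 3.5 applied to $\tilde u$ provides $b\in A$ and $w\in\mathcal U(b)$ with
$$J_n(u_n(a))-J^*\ge c\big(\|a-b\|_B^2+\|u_n(a)-w\|^2+E(w)\big)-C\omega_n.\tag{3.12}$$
Taking infima in (3.11) and (3.12) proves (i).

Let $\hat a$ be any optimal parameter of (1.2). By (3.11),
$$J_n(u_n)+\kappa_nR(a_n)\le J^*+C\omega_n+\kappa_nR(\hat a).$$
Thus (3.12) applies to $a_n$ for large $n$. Combining the two inequalities proves (ii), as well as
$$R(a_n)\le R(\hat a)+C\omega_n/\kappa_n.$$
If $\omega_n=O(\kappa_n)$, the $a_n$ lie in a compact subset of $L$, and the proof of Theorem 3.2 applies. If $\omega_n=o(\kappa_n)$, then $\limsup R(a_n)\le R(\hat a)$ for every optimal $\hat a$. Lower semicontinuity of $R$ proves the remaining claims. ∎

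**Remark 3.7.** If $\tau_n+\nu_n>0$, the choice $\epsilon_n=(\tau_n+\nu_n)^{k/(k+1)}$ gives
$$\omega_n=2(\tau_n+\nu_n)^{2/(k+1)}+\delta_n.$$
Any stability estimate for the exact problem turns (ii) into a rate for the parameters. For example, let $A^*$ be the set of optimal parameters, and suppose that
$$J(w)-J^*\ge c\operatorname{dist}_L(b,A^*)^2\qquad(b\in A,\ w\in\mathcal U(b)).\tag{3.13}$$
Then $\operatorname{dist}_L(a_n,A^*)\le C(\omega_n+\kappa_n)^{1/2}$. For exact data and $\kappa_n=O(\omega_n)$, this is $O(\epsilon_n^{1/k})$.

## 4 Adjoint Conditions for the Unregularized OLS Problem

In [3, Remark 3.7], it is suggested that optimality conditions for (1.2) follow by a limit passage if the regularized adjoint states are bounded. We derive such conditions directly. Finite-dimensional optimality conditions with vanishing stiffnesses have been studied in structural optimization, see [1, 5], and we claim no novelty for that case.

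**Theorem 4.1.** *Suppose that every $K(a)$, $a\in A$, has closed range, and let $(\bar a,\bar u)$ solve (1.2). Then the adjoint equation*
$$T(\bar a,p,v)=\langle z-Q\bar u,Qv\rangle_Z\quad\text{for every }v\in V\tag{4.1}$$
*is solvable. Every solution $p$ satisfies*
$$T(a-\bar a,\bar u,p)\ge0\tag{4.2}$$
*for all $a\in A$ with $K(a-\bar a)\bar u\perp N(\bar a)$.*

*Suppose further that $A=A'+\Pi$, where $\Pi$ is a polytope and $K(a'-a'')$ vanishes on $N(\bar a)$ for all $a',a''\in A'$. Then some solution of (4.1) satisfies (4.2) for all $a\in A$.*

*Proof.* Optimality on $\bar u+N(\bar a)$ gives $\nabla J(\bar u)\perp N(\bar a)$, so (4.1) is solvable.

Let $a$ be as stated, put $H:=K(a-\bar a)$, and choose $v$ with $K(\bar a)v=-H\bar u$. For $0<s\le1/2$,
$$K_s:=K(\bar a)+sH\ge2sK\big((\bar a+a)/2\big).$$
Both sides have kernel $N(\bar a)\cap N(a)$, on which $H$ vanishes. Hence $x_s:=K_s^+(sHv)$ is bounded uniformly in $s$, and $K_sx_s=sHv$. It follows that $u_s:=\bar u+s(v-x_s)$ solves $K_su_s=m$. Since $K(\bar a)x_s=sH(v-x_s)=O(s)$,
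$$0\le J(u_s)-J(\bar u)=-s\langle p,K(\bar a)(v-x_s)\rangle+O(s^2)=s\langle p,H\bar u\rangle+O(s^2).$$
This proves (4.2).

For the last assertion, write $\bar a=\bar a'+\bar\pi$ with $\bar a'\in A'$ and $\bar\pi\in\Pi$. Let $P$ project onto $N(\bar a)$. By the first part, $h=0$ minimizes $T(h,\bar u,p)$ subject to $h\in\Pi-\bar\pi$ and $PK(h)\bar u=0$. This is a finite-dimensional linear program. It therefore has a multiplier $p'\in N(\bar a)$ such that
$$T(h,\bar u,p+p')\ge0\qquad(h\in\Pi-\bar\pi).$$
The vector $p+p'$ also solves (4.1). For $h\in A'-\bar a'$ we have $PK(h)\bar u=0$, so the first part gives the same inequality. Adding the two inequalities proves the claim. ∎

**Remark 4.2.** The additional hypothesis holds in all three parts of Example 2.2. Example 5.2 shows that it cannot simply be omitted.

## 5 Sharpness of the Rates

For depth at most two, Theorem 3.6 gives the rate $\epsilon$ for exact data. The scalar problem $(1+\epsilon)u=1$ with $z=0$ shows that this cannot be improved even under coercivity. We now show that the loss at greater depth does occur. We write $J_\epsilon^*$ for the optimal value of (1.4) with exact data and $R=0$.

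**Theorem 5.1.** *For every $k\ge2$ there is a problem of depth $k$ with the following properties. The set $A$ is a simplex, $V=Z=\mathbb R^{k+2}$, $Q=S=I$, and $z=\ell=0$. Every $\mathcal U(a)$ is nonempty, the optimal parameter $\bar a$ is unique, and (3.13) holds. Moreover:*

(i) *For small $\epsilon$, $J^*-J_\epsilon^*\ge c\epsilon^{2/k}$. If $k\ge3$, every corresponding minimizer satisfies $\|a_\epsilon-\bar a\|\ge c\epsilon^{1/k}$.*

(ii) *For small $\nu$, there is $m'$ with $\|m'-m\|\le\nu$ for which the optimal value of (1.2) is at most $J^*-c\nu^{2/(k+1)}$. The same bound holds for the regularized value with load $m'$, for every $\epsilon\in(0,1]$.*

*Proof.* Let $A:=\{a\in\mathbb R^{k+1}:1=a_0\ge a_1\ge\dots\ge a_k\ge0\}$. For $u=(x,y_1,\dots,y_{k+1})$, define
$$T(a,u,u):=a_0(x^2+y_1^2)+\sum_{i=1}^ka_i\big((y_i-x)^2+y_{i+1}^2\big),\qquad m(u):=x.$$
With $\mu:=1/(8k^2(k+1))$, equip $V$ with the Hilbert norm
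$$\|u\|^2:=\mu(x+y_1)^2+\frac\mu2y_1^2+D,\qquad D:=\sum_{i=1}^k(y_i-y_{i+1})^2.$$
Thus $2J(u)=\|u\|^2$. Equation (1.1) reads
$$x+\sum_{i=1}^ka_i(x-y_i)=1,\qquad(a_{i-1}+a_i)y_i=a_ix\ \ (1\le i\le k),\qquad a_ky_{k+1}=0.\tag{5.1}$$
Adding the first $k+1$ equations gives
$$x+y_1=1-s,\qquad s:=\sum_{i=2}^ka_{i-1}y_i.\tag{5.2}$$

We first solve (1.2). Let $j$ be the last index with $a_j>0$. Then (5.1) determines $x\in[1/(k+1),1]$ and
$$y_i=\frac{a_ix}{a_{i-1}+a_i}\quad(1\le i\le j),\qquad y_{j+1}=0.$$
The remaining $k-j$ coordinates are free, so the depth is $k$.

By the Cauchy–Schwarz inequality, $0\le y_i\le\sqrt{kD}$ for $i\le j+1$. Also, $a_1\le2(k+1)y_1$. Hence $0\le s\le2k^2(k+1)D$, and
$$2J(u)\ge\mu-2\mu s+D\ge\mu+\tfrac12D\ge\mu+ca_1^2.$$
The value $\mu$ is attained at $\bar a=(1,0,\dots,0)$ and $\bar u=(1,0,\dots,0)$. Thus $J^*=\mu/2$, the optimal parameter is unique, and (3.13) holds.

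Now take $a_i=\theta^i$ with $0<\theta\le1$. The solution of (5.1) has
$$y_1=\dots=y_k=y:=\frac{\theta x}{1+\theta}\in\Big[\frac\theta{2k+2},\,\theta\Big].$$
Let $w$ be this solution with its last coordinate changed from $0$ to $y$. Only the last equation in (5.1) is violated. For $w$ we have $D=0$ and $y^2\le\theta y\le s\le1$. Therefore
$$\|K(a)w-m\|\le C\theta^{k+1},\qquad J(w)\le\frac\mu2(1-s)+\frac\mu4y^2\le J^*-c\theta^2.\tag{5.3}$$

By (3.3), applied to the regularized state at $a$ and to $w$,
$$J_\epsilon^*\le J^*-c\theta^2+C\theta^{2k+2}/\epsilon^2.$$
Choosing $\theta^k$ to be a small fixed multiple of $\epsilon$ proves the first claim of (i).

For (ii), choose $\theta^{k+1}$ to be a small fixed multiple of $\nu$, and put $m':=K(a)w$. Then $w$ is an exact state for the load $m'$. Both claims follow from (5.3) and (3.3).

Finally, let $a$ be a regularized minimizer for exact data, with state $u$. This state is bounded, so (5.1) and (5.2) hold up to $O(\epsilon)$. Hence $|y_1|\le C(a_1+\epsilon)$ and $|s|\le Ca_1(a_1+\epsilon+\sqrt D)$. It follows that
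$$2J_\epsilon^*\ge\mu-2\mu|s|-C\epsilon+D\ge2J^*-C(a_1^2+\epsilon).$$
Thus $a_1^2+\epsilon\ge c\epsilon^{2/k}$. For $k\ge3$ and small $\epsilon$, this gives $a_1\ge c\epsilon^{1/k}$. ∎

Part (ii) is not a defect of elliptic regularization. The noisy load $m'$ is consistent with both true loads $m$ and $m'$. Any estimate of the optimal value therefore has an error of order at least $\nu^{2/(k+1)}$ for one of them.

The next example shows that without (P) there need not be any algebraic rate.

**Example 5.2.** Let $V=Z=\mathbb R^2$, $Q=S=I$, $m=(1,0)$, and $z=\ell=(0,1)$. Define
$$K(a)=\operatorname{diag}(a_0+a_1,a_2),\qquad A=\{a_0=1,\ 0\le a_1\le1,\ \psi(a_1)\le a_2\le1\},$$
where $\psi(t)=e^{2-2/t}$ and $\psi(0)=0$. The set $A$ is convex and compact, and Theorem 3.2 applies.

The solution of (1.2) is $\bar a=(1,0,0)$, $\bar u=(1,1)$, with $2J^*=1$. Choose $a_1=1/(1+|\log\epsilon|)$ and $a_2=\psi(a_1)=\epsilon^2$. Then
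$$2J_\epsilon^*\le(1+a_1)^{-2}+\epsilon^2\le2J^*-\frac3{4(1+|\log\epsilon|)}+\epsilon^2.$$
Moreover, the solutions of (4.1) are $p=(-1,p_2)$ with $p_2\in\mathbb R$. Each violates (4.2), since $-a_1+p_2\psi(a_1)<0$ for small $a_1>0$.

## 6 Concluding Remarks

Elliptic regularization approximates the OLS problem for set-valued solution maps, and under (P) the worst-case exponent is determined by the depth of the family of kernels. The constants depend on the problem, in particular on the smallest nonzero projection of the load onto a kernel. For depth $0$ or $1$, we do not claim that the noise exponent $2/3$ is optimal. All results concern global minimizers. It remains to be seen whether comparable estimates hold for stationary points of (1.4) or for noncoercive variational inequalities.
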